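\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Player-Compatible Learning Beyond Factorable Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fudenberg and He (2021) show that in isomorphically factorable games, a
rational learner who is more player-compatible with a strategy uses it more
often. We ask how far factorability can be relaxed. Our two learners are
equally patient, get the same information about third parties from the same
strategy, and regard each other's play as independent of third parties' play.
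If they have two strategies and a common prior about third parties, the
comparison holds with no further restriction on feedback or on the correlation
in that prior. With more strategies, it holds if different strategies are
informative about disjoint and a priori independent parts of the game, or if
all strategies give the same information. For learners who do not observe each
other, this list is complete: under every other feedback structure, and for any
patience and survival probability in $(0,1)$, some payoffs, independent prior,
and distribution of play reverse the comparison. The positive results extend to
priors with a bounded likelihood ratio when compatibility holds with a matching
margin.
\end{abstract}

\section{Introduction}

An agent who does not know how others play will sometimes try a strategy that
looks unprofitable, and one expects those with more to gain to try it more.
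Fudenberg and He (2021), henceforth FH, turn this idea into a restriction on
trembles. Roughly, player $i$ is more \emph{player-compatible} with a strategy
$s^*$ than player $j$ if $i$ strictly prefers $s^*$ whenever $j$ weakly prefers
it. Their main theorem\footnote{Theorem 2 in the version of arXiv:1712.08954
dated May 27, 2020. All our references to FH are to that version.} says that
$i$ then spends a weakly larger share of her life playing $s^*$, whatever the
distribution of opponents' play, under both rational learning and weighted
fictitious play.

That theorem requires the game to be \emph{factorable}: each strategy reveals
the actions at its own collection of information sets, and the collections are
disjoint. It also requires independent priors that agree about third parties.
These assumptions make strategies the independent arms of a bandit, so that
rational agents follow the Gittins index. They rule out learning from a
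neighbor's report, two strategies that can lead to the same opponent decision,
and the belief that two opponents behave alike. FH suggest that their result
might extend to larger classes of games, to nearby priors, and to other learning
rules. This paper addresses all three suggestions.

We keep three of FH's assumptions. The two agents are equally patient, a given
strategy gives them the same information about third parties, and each regards
the other's play as independent of third parties' play. Theorem
\ref{thm:main} shows that, with a common prior about third parties,
compatibility orders rational experimentation in three kinds of environments. In
\emph{binary} environments the agents have two strategies. Nothing more is
needed there: the strategies may reveal overlapping information and the prior
about third parties may be arbitrarily correlated, so the index theorem is
unavailable. In \emph{separated} environments, which include FH's, different
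strategies concern disjoint and a priori independent parts of the game. In
\emph{passive} environments all strategies give the same information. In each
case the priors may differ by a bounded likelihood ratio, provided compatibility
holds with a matching margin.

Theorem \ref{thm:converse} shows that for agents who do not observe each other,
such as two types of one player, there is no fourth case. Fix any other feedback
structure, and any patience and survival probability in $(0,1)$. Then for an open
set of payoffs, a common independent prior, and a totally mixed distribution of
play, the more compatible agent uses $s^*$ strictly less. So for such agents we
find exactly the feedback structures in which the rational-learning half of FH's
theorem holds for all payoffs.

Finally, we show that in binary environments the comparison covers a broad class
of heuristics, including Thompson sampling with a common prior. With three
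strategies, Thompson sampling can violate it even in a factorable game.

\subsection{Related Work}

\subsubsection{Learning and Relative Experimentation}

The steady-state framework comes from Fudenberg and Levine (1993). Fudenberg and
He (2018) compare the experiments of sender types in signaling games, and FH
extend the comparison to factorable games. We use three of their ideas: drawing
each strategy's observations in advance, writing a Gittins index as the payoff
against a correlated profile, and letting one agent simulate what only the other
sees. Our proof for separated environments adapts theirs. The main new results
are the binary case and the converse. Some constructions in the converse use a
dominated strategy as a cheap experiment, a possibility studied by Clark,
Fudenberg, and He (2022).

Two recent papers study limits in which agents become patient. Fudenberg and He
(2026a) allow overlapping feedback and a class of correlated priors, and obtain
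convergence to Nash equilibrium. Fudenberg and He (2026b) compute asymptotic
experimentation rates in signaling games, when priors are independent across
signals and the planning horizon is comparable to the lifetime. We do not compute
rates. Our comparisons hold at fixed patience and at every age.

\subsubsection{Bandits and Comparative Statics}

Gittins (1979) solves the bandit problem with independent arms and geometric
discounting, and Berry and Fristedt (1985) study general discount sequences. We
view a policy as an increasing path through a grid of sample sizes, following
Walsh (1981) and Mandelbaum (1986). With two strategies the grid is planar, and we
compare two paths with their upper and lower envelopes. This is the exchange
argument of Topkis (1978), applied to policies instead of actions.

\section{Player Compatibility and the Learning Environment}

\subsection{Player Compatibility}

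Fix a finite extensive-form game with information sets $h\in\cH$ and action sets
$A_h$. Nature is treated as a player whose behavior must be learned. The set of
pure profiles is $\bS=\prod_h A_h$, and $\Delta^\circ(\bS)$ is the set of
full-support correlated profiles. A behavior profile
$\theta\in\Theta=\prod_h\Delta(A_h)$ gives $x\in\bS$ probability
$\theta(x)=\prod_h\theta_h(x_h)$.

We compare two players $i$ and $j$, and use $k$ for either one. Write
$x=(\omega,x_i,x_j)$, where $\omega\in\Omega$ lists the actions of the third
parties. A bijection identifies the strategy sets of $i$ and $j$ with one set $S$,
where $|S|\ge2$, and we fix $s^*\in S$. Let $u_k(s,x)$ be $k$'s payoff from $s$
against $x_{-k}$, extended linearly to distributions.

\begin{defn}
Let $L\ge1$. Write $i\succsim_L j$ if, whenever $s^*$ is a best response for $j$ to
$\sigma\in\Delta^\circ(\bS)$, it is the unique best response for $i$ to every
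$\tilde\sigma\in\Delta^\circ(\bS)$ with
\[
\max_x\frac{\tilde\sigma(x)}{\sigma(x)}\le L\,\min_x\frac{\tilde\sigma(x)}{\sigma(x)} .
\]
We abbreviate $\succsim_1$ to $\succsim$.
\end{defn}

The relation $\succsim$ is FH's player compatibility. Their definition tests $i$
against every totally mixed $\tilde\sigma$ with the same $\Omega$-marginal as
$\sigma$. This is equivalent, because the single profile
$\sigma(\omega,x_i)\,\tilde\sigma(x_j\mid\omega)$ looks like $\sigma$ to $j$ and
like $\tilde\sigma$ to $i$. FH also propose a stronger relation that lets the
marginals differ by $\lambda$. In the $\ell^1$ norm it implies
$\succsim_{1+\lambda}$, since the displayed inequality gives
$\|\tilde\sigma-\sigma\|_1\le L-1$.

\subsection{Feedback}

After playing $s$, either agent sees a \emph{common signal} $o_s(\omega)$. In
addition, $i$ sees a \emph{private signal} $p_{i,s}(o_s(\omega),x_j)$ and $j$ sees
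a private signal $p_{j,s}(o_s(\omega),x_i)$. These functions are arbitrary, and
together they form the \emph{feedback structure}. An agent's payoff is a function
of her strategy and her two signals. If the private signals are constant, we say
that the agents \emph{do not observe each other}.

A function on a product set \emph{depends on} $h$ if changing coordinate $h$ alone
sometimes changes its value. Let $F_k[s]$ be the collection of information sets on
which $k$'s pair of signals after $s$ depends.

\begin{defn}
The feedback structure is
\begin{itemize}
\item \emph{binary} if $|S|=2$;
\item \emph{separated} if, for each $k$, the collections $F_k[s]$, $s\in S$, are
pairwise disjoint;
\item \emph{passive} if, for each $k$, the partition of opponents' profiles induced
by $k$'s pair of signals is the same for all $s$.
\end{itemize}
\end{defn}

FH's isomorphically factorable games are the separated structures in which $k$'s
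payoff from $s$ reveals every action on $F_k[s]$. Separation alone allows noisy
signals, and allows other players to keep part of $F_k[s]$ from being reached.

\subsection{Beliefs and Lifetime Play}

Each agent believes that she faces a fixed but unknown behavior profile. Her prior
is a product $g_k=g_k^0\otimes g_k^1$, where $g_k^0$ concerns the third parties and
$g_k^1$ concerns the other compared player. It gives probability one to totally
mixed behavior, but need not have a density or full support.

\begin{defn}
The priors are \emph{$L$-close} if $g_i^0$ has a density with respect to $g_j^0$
whose values lie in $[m,Lm]$ for some $m>0$. They are \emph{block independent} if,
under each $g_k$, the vectors $(\theta_h)_{h\in F_k[s]}$, $s\in S$, are independent.
A prior is \emph{regular independent} if it is a product of densities on the
simplices $\Delta(A_h)$, each positive in the interior.
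\end{defn}

Thus $1$-close priors agree about third parties. An agent survives each period with
probability $\gamma\in[0,1)$ and has patience $\delta\in[0,1)$. A \emph{policy} maps
her past strategies and signals to a strategy. It is \emph{rational} if it maximizes
expected payoff, discounted by $\beta=\delta\gamma$, after every history. Ties may
be broken in any way.

In fact, opponents' play is drawn independently each period from a \emph{social
distribution} $\sigma\in\Delta(\bS)$. Let $N_k(t)$ be the number of times $k$ plays
$s^*$ in her first $t$ periods. FH's measure of lifetime play is
\[
\phi_k=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\Pr(k\text{ plays }s^*\text{ in period }t)
=(1-\gamma)^2\sum_{t\ge1}\gamma^{t-1}\E N_k(t).
\]

\begin{defn}
Agent $i$ \emph{leads} $j$ if, for every social distribution, their play can be
coupled so that $N_i(t)\ge N_j(t)$ for all $t$ with probability one.
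\end{defn}

If $i$ leads $j$, then $\phi_i\ge\phi_j$ for every social distribution, and hence in
every steady state.

\section{Examples}

None of the following games is factorable. Compatibility orders experimentation in
the first two, but not in the third.

\begin{example}[The restaurant game with word of mouth]
In FH's restaurant game, a critic $i$ and a diner $j$ each choose whether to eat
out or stay home. Home pays $0$. Eating out pays the quality of the food, less $0.5$
if both come, and the critic gets an extra $1$. So $i\succsim j$ for eating out. Now
suppose that Nature sometimes spreads a report of the quality to those at home. Both
strategies are then informative about the restaurant, and a customer may wait for a
report instead of experimenting. The structure is binary, so Theorem \ref{thm:main}
applies. It does so even if the customers' common prior says that bad restaurants
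are talked about more. \hfill$\blacklozenge$
\end{example}

\begin{example}[Selten's horse]
Let $i$ and $j$ be two permanent types of the first mover in Selten's horse, who
observe the path of play. Either of their two moves can lead to the third player's
information set, which is why FH's theorem does not apply. Theorem \ref{thm:main}
does, under any common prior about the second and third players.
\hfill$\blacklozenge$
\end{example}

\begin{example}[Inspection]\label{ex:inspect}
An agent can Invest, Inspect, or Wait. Investing pays $1$ if the counterparty is
honest and $-M$ otherwise, and $i$ gets a small bonus for it. Waiting pays $0$ and
reveals nothing. Inspecting reveals the counterparty's action. It is free for $j$ and
prohibitively costly for $i$. Then $i\succsim j$ for Invest. Suppose the agents think
that counterparties are either all honest or all dishonest, with equal probability.
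If $M$ is large and counterparties are honest, $j$ inspects once and then invests
forever, while $i$ never invests. This prior is degenerate, but the reversal survives
for nearby regular independent priors (Appendix \ref{app:perturb}).
\hfill$\blacklozenge$
\end{example}

\section{Player Compatibility and Rational Learning}

\subsection{Three Sufficient Conditions}

\begin{thm}\label{thm:main}
Suppose $i\succsim_L j$, the priors are $L$-close, and both agents are rational with
the same $\beta\in[0,1)$. Then $i$ leads $j$ under any one of the following
conditions:
\begin{enumerate}
\item[(a)] the feedback structure is binary;
\item[(b)] it is separated and the priors are block independent;
\item[(c)] it is passive.
\end{enumerate}
\end{thm}

The rational-learning half of FH's theorem is the special case of (b) with $L=1$,
regular independent priors, and signals that reveal every action on
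$F_k[s]$.\footnote{FH let the priors differ at third-party information sets on which
no signal depends. Under independent priors those marginals do not affect behavior, so
they can be set equal. The ordering at every age is implicit in FH's proof.} Taking
$L>1$ proves their conjecture about nearby priors, with distance measured by
likelihood ratios.

Part (a) does not need geometric discounting either.

\begin{prop}\label{prop:weights}
Suppose $i\succsim_L j$, the priors are $L$-close, and the structure is binary. Let
both agents maximize, as of birth, the expected sum of their payoffs weighted by a
common summable sequence $\alpha_1\ge\alpha_2\ge\dots\ge0$. Then their play can be
coupled so that $N_i(t)\ge N_j(t)$ at every $t$ with $\alpha_t>\alpha_{t+1}$.
\end{prop}

For instance, let $\pi_t$ be the probability of being alive in period $t$, with
$\sum_t\pi_t<\infty$, and let $\alpha_t=\delta^{t-1}\pi_t$ with $0<\delta\le1$. The
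expected lifetime number of uses of $s^*$ is $\sum_t(\pi_t-\pi_{t+1})\E N_k(t)$, and
$\pi_t>\pi_{t+1}$ implies $\alpha_t>\alpha_{t+1}$. So the binary comparison holds for
every lifetime distribution with a finite mean, including the fixed lifetimes of
Fudenberg and Levine (1993).

\subsection{Envelopes of Policies}

The idea behind the binary case is as follows. Draw in advance the profile that an
agent will meet on her $n$th use of each strategy. A policy then traces a path
through the grid whose coordinates count the uses of the two strategies. At a grid
point, an agent holds all the data that any other path to that point would have
produced. So she can tell whether a second policy would have come to the same point,
and what it would do there. Consequently, $i$ can follow the upper envelope of her own
path and $j$'s, and $j$ can follow the lower envelope.

The two switches move exactly the same discounted uses of $s^*$ from $j$ to $i$. By
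optimality, $j$ values those uses weakly positively and $i$ values them weakly
negatively. If $j$ is ever ahead, averaging opponents' behavior over those uses gives
a pair of correlated profiles that contradicts compatibility. Complete proofs of all
results are in the Appendix.

\section{The Limits of Player-Compatible Learning}

We now fix a feedback structure and let payoffs range over all functions of own
strategy and signal. These form a finite-dimensional space.

\begin{thm}\label{thm:converse}
Fix a feedback structure in which $i$ and $j$ do not observe each other, a strategy
$s^*$, and $\delta,\gamma\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The structure is binary, separated, or passive.
\item[(ii)] For all payoffs with $i\succsim j$, all regular independent priors that
agree about third parties, all rational policies, and all social distributions,
$\phi_i\ge\phi_j$.
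\end{enumerate}
If (i) fails, there are a common regular independent prior, a totally mixed behavior
profile $\sigma$, and a nonempty open set of payoffs for which $i\succsim j$, but
$\phi_i<\phi_j$ at $\sigma$ under all rational policies.
\end{thm}

The open set contains payoffs that reveal the signal, so the reversal also occurs when
agents observe only their own payoffs, as in FH.

The proof shows that whenever (i) fails, one of two configurations appears after we
restrict the third parties to suitable subsets of their actions. In the first, one
strategy is better than another at verifying an event that matters for a third, as in
Example \ref{ex:inspect}. In the second, three strategies all reveal some event, but
differ in what they reveal within it. Giving $j$ an option that $i$ lacks then changes
the value of information without disturbing compatibility.

\section{Learning Heuristics}

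A \emph{forecast rule} takes the lists $(y_s)_{s\in S}$ of signals seen after each
strategy and returns a totally mixed, possibly random, forecast of opponents' play. The
agent best responds to the forecast. The rules of $i$ and $j$ \emph{agree} if the
$\Omega$-marginals of their forecasts have the same law whenever their lists of common
signals coincide. A rule is an \emph{index rule} if it is deterministic and the
forecast payoff of each $s$ depends only on $y_s$.

\begin{prop}\label{prop:heur}
Suppose $i\succsim j$ and the agents use forecast rules that agree. Then $i$ leads $j$
if the structure is binary, or if both rules are index rules.
\end{prop}

In an isomorphically factorable game, weighted fictitious play with equal initial
counts gives index rules that agree. (Forecast uniform play at the information sets
that are never observed.) So the index case is the other half of FH's theorem, and it
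follows from their argument.

The binary case covers Thompson (1933) sampling, where the forecast is a behavior
profile drawn from the posterior. These rules agree when $g_i^0=g_j^0$, because the
posterior about third parties depends only on the common signals. The next result shows
that FH's conjecture about other learning rules does not extend to Thompson sampling in
general.

\begin{prop}\label{prop:TS}
For every $\gamma\in(0,1)$ there are an isomorphically factorable game with $|S|=3$ and
$i\succsim j$, and a social distribution, such that Thompson sampling from independent
uniform priors gives $\phi_i<\phi_j$.
\end{prop}

\section{Concluding Discussion}

For yes-or-no decisions, such as entering a market or forming a link, the learning
foundation for player-compatible trembles needs neither factorability nor geometric
lifetimes. With three or more strategies, a static comparison of payoffs leaves out the
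value of what one strategy teaches about another. For agents who do not observe each
other, Theorem \ref{thm:converse} shows that this omission can reverse the comparison
unless feedback is separated or passive.

The converse has limits. It does not classify structures with private signals. Its
payoffs and priors depend on $\delta$ and $\gamma$, so it leaves room for asymptotic
comparisons in a fixed game. It also lets payoffs vary freely with strategy and signal,
while a particular tree may tie some of them together. Finally, like FH, we justify the
restrictions on trembles, and do not show that steady states converge to
player-compatible equilibria.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Berry, D. A. and B. Fristedt (1985): \emph{Bandit Problems: Sequential Allocation
of Experiments}, Chapman and Hall.
\item Clark, D., D. Fudenberg, and K. He (2022): ``Observability, Dominance, and
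Induction in Learning Models,'' arXiv:2201.00776.
\item Fudenberg, D. and K. He (2018): ``Learning and Type Compatibility in Signaling
Games,'' \emph{Econometrica}, 86, 1215--1255.
\item Fudenberg, D. and K. He (2021): ``Player-Compatible Learning and Player-Compatible
Equilibrium,'' \emph{Journal of Economic Theory}, 194, 105238.
\item Fudenberg, D. and K. He (2026a): ``Patient Learning in Endogenous Environments,''
arXiv:2611.37896.
\item Fudenberg, D. and K. He (2026b): ``Off-Path Experimentation and Equilibrium
Selection,'' arXiv:2612.39646.
\item Fudenberg, D. and D. K. Levine (1993): ``Steady State Learning and Nash
Equilibrium,'' \emph{Econometrica}, 61, 547--573.
\item Gittins, J. C. (1979): ``Bandit Processes and Dynamic Allocation Indices,''
\emph{Journal of the Royal Statistical Society, Series B}, 41, 148--177.
\item Mandelbaum, A. (1986): ``Discrete Multi-Armed Bandits and Multi-Parameter
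Processes,'' \emph{Probability Theory and Related Fields}, 71, 129--147.
\item Thompson, W. R. (1933): ``On the Likelihood that One Unknown Probability Exceeds
Another in View of the Evidence of Two Samples,'' \emph{Biometrika}, 25, 285--294.
\item Topkis, D. M. (1978): ``Minimizing a Submodular Function on a Lattice,''
\emph{Operations Research}, 26, 305--321.
\item Walsh, J. B. (1981): ``Optional Increasing Paths,'' in \emph{Processus
Al\'eatoires \`a Deux Indices}, Lecture Notes in Mathematics 863, Springer, 172--201.
\end{list}}

\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Proofs of the Comparison Results}

\subsection{Preliminaries}

A \emph{table} is an array $(x^{s,n})_{s\in S,n\ge1}$ of profiles in $\bS$. An agent
playing against it meets $x^{s,n}$ on her $n$th use of $s$. If the entries are i.i.d.\
from $\sigma$, her history has the same law as under random matching, since the next
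entry she reads is independent of those she has read. We couple the agents by giving
them the same table. Write $\E_\theta$ for expectation when the entries are i.i.d.\ from
$\theta$.

The \emph{pooled signal} after $s$ consists of the common signal and both private
signals. A \emph{pooled policy} or stopping time may condition on pooled signals. The
policies of $i$ and of $j$ are both pooled policies. Define measures on $\Theta$ by
\[
G_k=g_k^0\otimes g_i^1\otimes g_j^1 .
\]
The marginal of $G_k$ on $\theta_{-k}$ is $g_k$, and $L$-closeness gives
$m\le dG_i/dG_j\le Lm$.

\begin{lem}\label{lem:pool}
Draw $\theta$ from $G_k$ and then the table from $\theta$.
(i) No pooled policy gives $k$ a higher expected payoff than the best of her own
policies.
(ii) Let $\xi$ be the array of $k$'s own coordinates in the table, and let $\zeta$
consist of $\theta_{-k}$ and the other coordinates. Given the pooled signals in a fixed
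finite set of entries, $\xi$ and $\zeta$ are independent, and $\zeta$ has the same law
as it has given only $k$'s signals in those entries.
\end{lem}

\begin{proof}
Before conditioning, $\xi$ and $\zeta$ are independent. The signals and payoffs of $k$
depend only on $\zeta$, and pooled signals are functions of $k$'s signals and $\xi$.
Given $\xi$, a pooled policy is thus an ordinary policy in $k$'s usual problem, which
proves (i). The event that the pooled signals take given values is the intersection of
the corresponding event for $k$'s signals with an event about $\xi$ alone. This proves
(ii).
\end{proof}

For bounded measurable $w\ge0$ on $\Theta$ with $\int w\,dG_j>0$, define
\[
U_k^w(s)=\frac{\int w(\theta)\,u_k(s,\theta)\,dG_k}{\int w(\theta)\,dG_k}.
\]

\begin{lem}\label{lem:weight}
Suppose $i\succsim_L j$ and the priors are $L$-close. If $s^*$ maximizes $U_j^w$, it
uniquely maximizes $U_i^w$.
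\end{lem}

\begin{proof}
Let $\sigma_k(x)=\int w(\theta)\theta(x)\,dG_k/\int w\,dG_k$. This profile is totally
mixed, and $U_k^w(s)=u_k(s,\sigma_k)$. For each $x$, the numerator of $\sigma_i(x)$ is
between $m$ and $Lm$ times that of $\sigma_j(x)$. So
$\max_x\sigma_i(x)/\sigma_j(x)\le L\min_x\sigma_i(x)/\sigma_j(x)$, and the definition of
$\succsim_L$ applies.
\end{proof}

The next lemma is a version of FH's coupling result for index policies.

\begin{lem}\label{lem:index}
Fix a table. Suppose each $k$ always plays a strategy that maximizes $I_k(s,n_s)$, where
$n_s$ counts her past uses of $s$. Suppose that for every vector $(n_s)$, if $s^*$
maximizes $I_j(s,n_s)$ then it uniquely maximizes $I_i(s,n_s)$. Then $N_i(t)\ge N_j(t)$
for all $t$.
\end{lem}

\begin{proof}
Suppose $j$ has counts $(m_s)$ just before her $n$th use of $s^*$. We show by induction
on $n$ that $i$ makes an $n$th use, with counts at most $(m_s)$ just before it. Her
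counts are at most $(m_s)$ just after her $(n-1)$th use, or at birth if $n=1$. From then
until her $n$th use, her count for $s^*$ equals $m_{s^*}$. By hypothesis she does not,
during this time, play any $s\ne s^*$ whose count has reached $m_s$. So her $n$th use
comes by period $1+\sum_sm_s$, which is the period of $j$'s.
\end{proof}

\subsection{Proof of Proposition \ref{prop:weights}}

Let $S=\{s^*,s'\}$, and let $N_r(t)$ count the uses of $s^*$ by a pooled policy $r$.

\begin{lem}\label{lem:env}
For pooled policies $r$ and $r'$ there are pooled policies $r^\vee$ and $r^\wedge$ with
$N_{r^\vee}(t)=\max\{N_r(t),N_{r'}(t)\}$ and $N_{r^\wedge}(t)=\min\{N_r(t),N_{r'}(t)\}$
for every table and every $t$.
\end{lem}

\begin{proof}
A history with $n$ uses of $s^*$ and $n'$ uses of $s'$ reveals the first $n$ pooled
signals of one row of the table and the first $n'$ of the other. Run $r$ on these data.
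Either it reaches the counts $(n,n')$, and we learn its next choice, or it first asks for
an entry outside the data. In the second case it never reaches $(n,n')$, because counts
do not fall. The same holds for $r'$.

So we may let $r^\vee$ choose $s^*$ at such a history exactly when at least one of
$r,r'$ reaches $(n,n')$ and chooses $s^*$ there. Suppose
$N_{r^\vee}(t)=n=\max\{N_r(t),N_{r'}(t)\}$. The maximum rises in period $t+1$ exactly
when a policy with count $n$ chooses $s^*$, which is exactly when $r^\vee$ does. The
claim follows by induction. Exchanging the two strategies gives $r^\wedge$.
\end{proof}

Let $\Delta_k(\theta)=u_k(s^*,\theta)-u_k(s',\theta)$ and
\[
D(r)=\sum_t\alpha_t\mathbf 1\{r\text{ plays }s^*\text{ in period }t\}
=\sum_t(\alpha_t-\alpha_{t+1})N_r(t).
\]
Given $\theta$, the profile met in period $t$ is independent of the past. So $k$'s
expected payoff from a pooled policy $r$ is a constant plus
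$\int\Delta_k(\theta)\,\E_\theta D(r)\,dG_k$.

Apply Lemma \ref{lem:env} to the optimal policies $r_i$ and $r_j$. On every table,
\[
D(r^\vee)-D(r_i)=D(r_j)-D(r^\wedge)=Z,\qquad
Z:=\sum_t(\alpha_t-\alpha_{t+1})\bigl(N_j(t)-N_i(t)\bigr)^+ .
\]
Put $w(\theta)=\E_\theta Z$, which is bounded and nonnegative. By Lemma
\ref{lem:pool}(i), $i$ does not gain from $r^\vee$ and $j$ does not gain from
$r^\wedge$. Hence
\begin{equation}\label{eq:rp}
\int w\,\Delta_i\,dG_i\le0\le\int w\,\Delta_j\,dG_j .
\end{equation}
Suppose $N_j(t)>N_i(t)$ on some table, at a date with $\alpha_t>\alpha_{t+1}$. This
inequality involves finitely many entries, so it has positive probability under every
totally mixed $\theta$. Then $\int w\,dG_j>0$, and \eqref{eq:rp} contradicts Lemma
\ref{lem:weight}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Part (a).} For $\beta>0$, apply Proposition \ref{prop:weights} with
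$\alpha_t=\beta^{t-1}$. For $\beta=0$, fix a table and a date at which the agents have
equal counts, and so have read the same entries. Let $w(\theta)$ be the likelihood of
the pooled signals in those entries. By Lemma \ref{lem:pool}(ii), $U_k^w(s)$ is $k$'s
posterior expected payoff from $s$. By Lemma \ref{lem:weight}, if $j$ plays $s^*$ then so
does $i$. Since $N_i-N_j$ changes by at most one each period, it never becomes negative.

\paragraph{Part (b).} Each agent faces a bandit with independent arms, countably many
states, and bounded rewards. We use the index theorem (Gittins, 1979): in such a problem
a policy is optimal if and only if it almost surely always plays an arm of highest index,
and the supremum defining the index is attained. Fix a table and counts $(n_s)$. The index
of $s$ is
\[
I_k(s,n_s)=\max_{\tau\ge1}
\frac{\E\bigl[\sum_{t=1}^{\tau}\beta^{t-1}u_k(s,\theta)\bigr]}
     {\E\bigl[\sum_{t=1}^{\tau}\beta^{t-1}\bigr]} .
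\]
Here expectations condition on $k$'s first $n_s$ signals from $s$, and $\tau$ is a
possibly infinite stopping time for her later signals from $s$. Every feasible finite
history has positive prior probability, so rational agents maximize the index on every
table.

Suppose $s^*$ maximizes $I_j(s,n_s)$. Let $\tau_{s^*}$ attain $j$'s index for $s^*$, and
for $s\ne s^*$ let $\tau_s$ attain $i$'s index for $s$. All of these are pooled stopping
times. Define
\[
w_s(\theta)=\Pr\nolimits_\theta(\text{the first }n_s\text{ pooled signals from }s)\cdot
\E_\theta\Bigl[\sum_{t=1}^{\tau_s}\beta^{t-1}\Bigr],\qquad w=\prod_sw_s .
\]
Both $w_s$ and $u_k(s,\cdot)$ depend only on $\theta_h$ for $h\in F_i[s]\cup F_j[s]$.
The collections $F_i[s]$ and $F_j[s]$ contain the same third-party information sets,
namely those on which $o_s$ depends. So the unions are disjoint across $s$, and by block
independence the corresponding parts of $\theta$ are independent under each $G_k$.
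Therefore $U_k^w(s)=U_k^{w_s}(s)$.

Now $U_k^{w_s}(s)$ is the ratio in the definition of the index, evaluated at $\tau_s$ and
conditional on the pooled signals. By Lemma \ref{lem:pool}(ii), it equals $I_k(s,n_s)$
when $\tau_s$ is $k$'s own maximizer. It is at most $I_k(s,n_s)$ in any case: given
$\xi$, the time $\tau_s$ is a stopping time for $k$'s own signals, so the numerator is at
most the index times the denominator, and we can average over $\xi$. Thus for all $s$,
\[
U_j^w(s^*)=I_j(s^*,n_{s^*})\ge I_j(s,n_s)\ge U_j^w(s).
\]
Lemma \ref{lem:weight} then gives, for all $s\ne s^*$,
\[
I_i(s^*,n_{s^*})\ge U_i^w(s^*)>U_i^w(s)=I_i(s,n_s),
\]
and Lemma \ref{lem:index} applies.

\paragraph{Part (c).} Choices do not affect information, so rational agents are myopic.
Here we let both agents meet the same profile in each period. Let $w$ be the likelihood of
the past pooled signals, computed for any one fixed strategy. As in (a), $U_k^w$ gives
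$k$'s posterior expected payoffs, so $i$ plays $s^*$ whenever $j$ does. \qed

\subsection{Proof of Proposition \ref{prop:heur}}

Give the agents the same table. At equal counts their lists of common signals coincide. If
their forecasts have the same $\Omega$-marginal, compatibility says that $s^*$ is uniquely
optimal for $i$ whenever it is optimal for $j$. For index rules, this is the hypothesis of
Lemma \ref{lem:index}. In the binary case, couple the forecasts to have the same
$\Omega$-marginal whenever the counts are equal, and draw them independently otherwise.
Then $N_i-N_j$ cannot fall from $0$ to $-1$. \qed

\subsection{Proof of Proposition \ref{prop:TS}}

Let $S=\{\mathrm{Out},A,B\}$ and $s^*=\mathrm{Out}$. After $A$ or $B$, a receiver responds
Good or Bad at a separate information set, and the response is observed. Payoffs are as
follows, with the plus sign for Good:
\[
\begin{array}{c|ccc}
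 &\mathrm{Out}&A&B\\\hline
i&\varepsilon^2&\pm1&\pm\varepsilon\\
j&0&\pm\varepsilon&\pm1
\end{array}
\]
The game is isomorphically factorable. Out is optimal for $j$ only if both probabilities of
Good are at most $1/2$, and then it is uniquely optimal for $i$. So $i\succsim j$. Let the
receiver always play Good after $A$ and Bad after $B$.

Let $q_A,q_B$ be the sampled probabilities of Good. As $\varepsilon\to0$, the choice
probabilities at each history converge to those of the following rules. Both agents play Out
if neither sample exceeds $1/2$, and play the corresponding strategy if exactly one does. If
both do, $i$ plays $A$ and $j$ plays $B$. By dominated convergence it suffices to show
$\phi_i<\phi_j$ for these rules.

After $n$ uses of $A$ and $m$ uses of $B$, we have $\Pr(q_A<1/2)=2^{-n-1}$ and
$\Pr(q_B>1/2)=2^{-m-1}$. Generate the agents' samples from common quantiles. If $n_i=n_j$ and
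$j$ plays $A$, so does $i$. If $m_i=m_j$ and $i$ plays $B$, so does $j$. Hence $n_i\ge n_j$
and $m_i\le m_j$ at all dates. The probability of Out is $2^{-n-1}(1-2^{-m-1})$, which falls
in $n$ and rises in $m$. So it is weakly lower for $i$ in every period. In period $2$ it is
$7/32$ for $i$ and $9/32$ for $j$. \qed

\section{Proof of Theorem \ref{thm:converse}}

Theorem \ref{thm:main} shows that (i) implies (ii). We assume that (i) fails and construct a
reversal.

\subsection{Two Configurations}

A \emph{box} is a nonempty product set $B=\prod_hB_h\subseteq\Omega$. An \emph{edge} is a pair
of profiles that differ at one information set, and a signal \emph{cuts} it if it takes
different values at the two ends. Write $\omega\sim_s\omega'$ if $o_s(\omega)=o_s(\omega')$.
The classes of $\sim_s$ in $B$ are the \emph{$s$-cells}, and their unions are the
\emph{$s$-events}. On a box $B$, three signals are
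\begin{itemize}
\item \emph{equal} if they have the same cells;
\item \emph{disjoint} if no two of their restrictions to $B$ depend on the same $h$;
\item \emph{crossing} if, for any two of them, each cell of one meets each cell of the other.
\end{itemize}

There are three strategies, including $s^*$, whose signals are neither equal nor disjoint on
$\Omega$. To see this, note that $|S|\ge3$, and suppose there are not. If all triples
containing $s^*$ are disjoint, the structure is separated. Otherwise some triple $\{s^*,a,b\}$
is equal with nonconstant signals. Then each triple $\{s^*,a,c\}$ is not disjoint, so it is
equal, and the structure is passive. Either way (i) holds, a contradiction. Label the three
strategies $0,1,2$, with $0=s^*$.

\begin{lem}\label{lem:box}
On some box the three signals are neither equal nor crossing.
\end{lem}

\begin{proof}
Let $B$ be minimal among the boxes on which they are neither equal nor disjoint. We show that
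they are not crossing on $B$.

\emph{Case 1: two of the signals cut the same edge $\{\mu,\mu'\}\subseteq B$.} If $B$ is this
edge, the signals are clearly not crossing. Otherwise, minimality makes them equal on every
proper sub-box that contains the edge. In particular, all three cut it. Suppose they are
crossing. Then for each of the six ordered pairs $a\ne b$ there is $\eta\in B$ with
$\eta\sim_a\mu$ and $\eta\sim_b\mu'$. The signals are not equal on a box containing
$\mu,\mu',\eta$, since that would give $\mu\sim_a\mu'$. So $B$ is the smallest box containing
these three points. This determines $\eta$ outside the direction of the edge, and leaves at
most two choices in that direction. For each such $\eta$, the sets $\{a:\eta\sim_a\mu\}$ and
$\{b:\eta\sim_b\mu'\}$ are disjoint subsets of $\{0,1,2\}$, so $\eta$ serves at most two ordered
pairs. Only four of the six pairs can be served, a contradiction.

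\emph{Case 2: no edge in $B$ is cut by two signals.} If the signals are equal on a sub-box, they
cut no edge in it. So they are disjoint on every proper sub-box. On $B$, two signals $a$ and $b$
depend on the same $h$. Write $\ell_v=B_h\times\{v\}$ for the line in direction $h$ with other
coordinates $v$. Choose $z$ and $z'$ so that $o_a$ is nonconstant on $\ell_z$ and $o_b$ is
nonconstant on $\ell_{z'}$. Two nonconstant functions on a set both differ on some pair of its
points, so $z\ne z'$. By minimality,
\[
B=B_h\times Q,\qquad Q=\prod_{h'\ne h}\{z_{h'},z'_{h'}\}.
\]
For $v\in Q\setminus\{z\}$, the smallest box containing $\ell_v$ and $\ell_{z'}$ is proper, and
$o_b$ depends on $h$ there. So $o_a$ is constant on $\ell_v$.

Now take $v\in Q\setminus\{z'\}$, and let $B^v$ be the smallest box containing $\ell_z$ and
$\ell_v$. It is proper. On $B^v$, the signal $o_a$ depends on $h$. It also depends on every other
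coordinate $h'$ that varies in $B^v$, because it is nonconstant on $\ell_z$ and constant on the
adjacent line in direction $h'$. By disjointness, $o_b$ is constant on $B^v$. All the boxes $B^v$
contain $\ell_z$, so $o_b$ is constant on $B\setminus\ell_{z'}$. Therefore some $b$-cell lies
inside $\ell_{z'}$. Symmetrically, some $a$-cell lies inside $\ell_z$. These cells do not meet.
\end{proof}

Fix such a box $B$. For $E\subseteq B$, let $K_sE$ be the union of the $s$-cells contained in $E$.

\begin{lem}\label{lem:config}
At least one of the following holds.
\begin{enumerate}
\item[(I)] For some ordering $(a,b,c)$ of $\{0,1,2\}$ and some $c$-event $E$, there is a point
$\omega^\circ\in K_aE\setminus K_bE$.
\item[(II)] Some nonempty $E\subsetneq B$ is an $s$-event for $s=0,1,2$ and, after possibly
exchanging the labels $1$ and $2$, the signals $o_0$ and $o_1$ partition $E$ differently.
\end{enumerate}
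\end{lem}

\begin{proof}
Suppose (I) fails. For $a\ne c$, write $\omega R_{ac}\,\omega'$ if $\omega\sim_a\eta\sim_c\omega'$
for some $\eta\in B$. The set $\{\omega':\omega R_{ac}\,\omega'\}$ is the smallest $c$-event $E$
with $\omega\in K_aE$. So $R_{ac}=R_{bc}$ for every ordering $(a,b,c)$. Taking converse relations
gives $R_{ca}=R_{cb}$. These identities connect all six relations, so they are one relation $R$.
It contains each $\sim_s$ and is the composition of two commuting equivalence relations, so it is
an equivalence relation. Its classes are $s$-events for $s=0,1,2$. There are at least two classes,
because the signals are not crossing. They partition some class $E$ differently, because they are
not equal. This gives (II).
\end{proof}

\subsection{Reversals under a Degenerate Prior}

Let $p$ be a product distribution with support $B$ and smallest atom $p_{\min}$. For now, both
agents believe that $\omega$ is drawn once from $p$ and then played forever, and they maximize
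expected discounted payoff as of birth. The social distribution will be a point of $B$. Histories
on the resulting path have positive prior probability, so the agents optimize after each of them.

We define basic payoff functions on $B$ and set them to zero at signals that do not occur in $B$.
The formulas below then define payoffs on all of $\Omega$. To \emph{disable} a strategy is to give
it a constant payoff, chosen last, so low that it is pointwise worse than the strategies that are
not disabled and is never optimal. Strategies outside $\{0,1,2\}$ are disabled for both agents.

In each construction, for every $s\ne0$ there are $s'\in S$ and $\kappa\ge0$ with
\begin{equation}\label{eq:cert}
u_i(0,\omega)-u_i(s,\omega)>\kappa\,[u_j(0,\omega)-u_j(s',\omega)]
\quad\text{for all }\omega\in\Omega .
\end{equation}
This implies $i\succsim j$, and it is preserved by small changes in payoffs. When $s$ is disabled
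for $i$, it holds with $\kappa=0$.

\paragraph{Configuration (I).} Choose $p$ with $p(\omega^\circ)>1/2$, so that $p(K_aE)>p(K_bE)$.
Note that $E\ne B$. For an event $C$, let $f_C$ equal $1$ on $C$ and $-M$ on $B\setminus C$, where
$M>2/((1-\beta)p_{\min})$. Suppose an agent's payoffs are at most $2$ and one of her strategies
always pays at least $0$. Then she does not use a strategy paying $f_C+\varepsilon$, with
$0\le\varepsilon\le1$, unless she is certain of $C$. Otherwise her continuation payoff would be at
most $2/(1-\beta)-Mp_{\min}<0$.

Consider a benchmark agent for whom $a$ and $b$ pay $0$ and $c$ pays $f_E$. Let $K$ be the set of
profiles at which $o_a$ and $o_b$ together establish $E$. If she starts with $s\in\{a,b\}$, she can
do no better than to try the other one if needed, and to play $c$ forever once she is certain of
$E$. This yields
\[
\beta\,p(K_sE)+\frac{\beta^2}{1-\beta}\,p(K).
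\]
So $a$ is her unique optimal first choice, and it remains so after small changes in payoffs. We now
take $\varepsilon>0$ small and consider the three possible positions of $0$.

\emph{If $a=0$,} let $C=B\setminus K_0E$, which is a $0$-event. Give the strategies $(0,b,c)$ the
payoffs
\[
u_i=(f_C,\,0,\,0),\qquad u_j=\bigl(\varepsilon(f_C-\tfrac12),\,0,\,f_E\bigr).
\]
Then \eqref{eq:cert} holds with $s'=b$ and $\kappa=1/\varepsilon$. Against $\omega^\circ\notin C$,
agent $i$ never plays $0$, while $j$ starts with it. So $\phi_i=0<1-\gamma\le\phi_j$.

\emph{If $b=0$,} give the strategies $(0,a,c)$ the payoffs
\[
u_i=(\varepsilon,\,0,\,f_E),\qquad u_j=(0,\,\text{disabled},\,f_E).
\]
Then \eqref{eq:cert} holds with $\kappa=0$ for $s=a$, and with $\kappa=1$ and $s'=c$ for $s=c$.
Against a point of $B\setminus E$, agent $j$ always plays $0$, while $i$ starts with $a$. So
$\phi_i\le\gamma<1=\phi_j$.

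\emph{If $c=0$,} give the strategies $(0,a,b)$ the payoffs
\[
u_i=(f_E+\varepsilon,\,\text{disabled},\,0),\qquad u_j=(f_E,\,0,\,\text{disabled}).
\]
Then \eqref{eq:cert} holds with $\kappa=1$ and $s'=a$ for $s=b$. Against $\omega^\circ$, agent $j$
plays $a$, becomes certain of $E$, and plays $0$ thereafter. Agent $i$ never becomes certain and
plays $b$ forever. So $\phi_i=0<\gamma=\phi_j$.

\paragraph{Configuration (II).} Let $p$ be uniform on $B$. Give the strategies $(0,1,2)$ the payoffs
\[
u_i=(v_0+\varepsilon,\,v_1,\,\text{disabled}),\qquad u_j=(v_0,\,v_1,\,v_2),
\]
so that \eqref{eq:cert} holds for any $\varepsilon>0$, with $\kappa=1$ and $s'=1$ for $s=1$. On
$B\setminus E$, set $(v_0,v_1,v_2)=(z,0,-M)$, where $z$ and $M>|z|$ are chosen below.

First take $\varepsilon=0$. Suppose $k$ starts with $s\in\{0,1\}$ and continues optimally. Let
$\rho_k(s)\ge0$ be her expected discounted loss from period $2$ on, relative to knowing $\omega$. The
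first signal reveals whether $E$ holds, and there is no loss outside $E$. So $\rho_k(s)$ does not
depend on $z$ or $M$. We choose the payoffs on $E$ so that
\begin{equation}\label{eq:gap}
\rho_j(1)-\rho_j(0)>\rho_i(1)-\rho_i(0).
\end{equation}
By (II), there are $\mu,\mu'\in E$ that are distinguished by exactly one of $o_0$ and $o_1$.
\begin{itemize}
\item Suppose $o_1$ distinguishes them. On $E$, let $v_0=0$ and $v_2=1$, and let $v_1$ be $1$ on the
$1$-cell of $\mu$ and $-1$ elsewhere. Strategy $2$ is optimal for $j$ throughout $E$, so
$\rho_j(0)=\rho_j(1)=0$. Agent $i$ learns her best strategy from $o_1$. After $o_0$ she cannot tell
$\mu$ from $\mu'$, where her unique best strategies differ. So $\rho_i(1)=0<\rho_i(0)$.
\item Suppose $o_0$ distinguishes them. On $E$, let $v_1=-1$ and $v_2=0$, and let $v_0$ be $1$ on the
$0$-cell of $\mu$ and $-1$ elsewhere. Strategy $0$ is optimal for $i$ throughout $E$, so
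$\rho_i(0)=\rho_i(1)=0$. Agent $j$ learns her best strategy from $o_0$. After $o_1$ she cannot tell
$\mu$ from $\mu'$, where her unique best strategies differ. So $\rho_j(0)=0<\rho_j(1)$.
\end{itemize}
In both cases each $v_s$ is a function of $o_s$ on $B$, and \eqref{eq:gap} holds.

The advantage to $k$ of starting with $0$ rather than $1$ is $\E_p[v_0-v_1]+\rho_k(1)-\rho_k(0)$. The
first term is affine and strictly increasing in $z$. By \eqref{eq:gap}, we can choose $z\ne0$ so that
the advantage is positive for $j$ and negative for $i$. Take $M$ large enough that $j$ does not start
with $2$. Then take $\varepsilon\in(0,|z|)$ small enough that $i$ still starts with $1$. Against a
point of $B\setminus E$, agent $j$ starts with $0$ and $i$ starts with $1$. Afterwards both play $0$
forever if $z>0$, and both play $1$ forever if $z<0$. So $\phi_j-\phi_i=1-\gamma>0$.

\subsection{Passing to Regular Priors}\label{app:perturb}

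We have found payoffs $u$ satisfying \eqref{eq:cert}, a prior $g$, and a pure profile $\sigma$ such
that $\phi_i<\phi_j$ for all policies that are optimal as of birth. We claim that this remains true
on a neighborhood of $(u,g,\sigma)$, with the weak topology on priors.

The set of policies is compact and metrizable in the product topology. Expected discounted payoff is
jointly continuous in the policy, the payoffs, and the prior. Indeed, the contribution of the first
$T$ periods is the integral of a polynomial in $\theta$ that involves finitely many choices of the
policy, and the remainder is uniformly small. In the same way, $\phi_k$ is jointly continuous in the
policy and the social distribution. If the claim failed, there would be
$(u^n,g^n,\sigma^n)\to(u,g,\sigma)$ and optimal policies along the sequence with $\phi_i\ge\phi_j$.
A subsequence of these policies would converge to policies that are optimal for $(u,g)$ and have
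$\phi_i\ge\phi_j$ at $\sigma$, a contradiction.

Because $p$ is a product distribution, $g$ is a product across information sets. Approximating each
of its marginals by a positive density gives a regular independent prior in the neighborhood. (The
agents' beliefs about each other affect neither signals nor payoffs, and can be taken uniform.) We can
also approximate $\sigma$ by a totally mixed behavior profile. With these two choices fixed,
\eqref{eq:cert} and the reversal both hold for all payoffs close enough to $u$. \qed

\end{document}
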